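# Three Equilibria Identify a Congestion Game on a 4-Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observed equilibria are needed to recover all edge costs of a linear congestion game on two-way roads, when each observation concerns one origin–destination pair. On every 4-connected network, whatever its size, the equilibria from any one origin to any three destinations determine almost every cost vector up to scale. Both numbers are sharp. Two equilibria do not suffice on some 5-connected networks, although they do on all 6-connected ones, and 3-connected networks can require linearly many. The main step is a rigidity theorem for rubber band drawings in three dimensions.

## I. Introduction

A regulator who wants to predict traffic needs the cost of each road, but usually sees only flows. Clarke, Dragotto, Fernández Fisac and Stellato [1] estimate such parameters by fitting predicted equilibria to observed ones, and they analyze convergence to stationary points of a smoothed loss. One of their two test cases is a linear congestion game whose *context* lists the agents' origins, destinations and demands.

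Even a perfect fit can mislead if other costs explain the same data. We therefore ask: **how many origin–destination pairs must be observed before the costs are determined?** We allow one unknown cost for every road. We show that the worst-case answer is governed by the vertex connectivity of the network.

| Connectivity | at most 3 | 4 or 5 | at least 6 |
|---|---|---|---|
| Equilibria needed | unbounded | 3 | 2 |

Our contributions are the following.

1. We prove that three equilibria identify generic costs on every 4-connected network, and on many networks with junctions of degree three (Theorem V.7). The costs are obtained from one linear system. They then predict the equilibrium in every context, including contexts in which agents have different origins and destinations.
2. On any 2-connected network, we locate what three equilibria can miss. Only edges touching a node of degree two, or a 2-connected piece attached at three or fewer nodes, can remain ambiguous.
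3. We prove the matching lower bounds and derive the last column of the table from known planar rigidity theory (Section VI).

## II. Related work

### A. Inverse equilibrium

Cost estimation from equilibria is studied in [1], [2], [3]. The observation that exact data impose linear conditions on linearly parametrized costs is standard [2]. The parameter consistency theorem of Aswani, Shen and Siddiq [4] takes identifiability as a hypothesis. We derive identifiability from the graph.

### B. Resistor networks

The classical inverse problem uses boundary measurements [5], and we borrow the star–triangle transformation from that theory. The closest work to ours is that of Knox and Moradifam [6], who reconstruct conductances from the magnitudes of edge currents. They describe the non-uniqueness for one measurement and give a variational formulation for several. Corbett et al. [7] give sufficient conditions for local uniqueness from dissipated powers. Rin et al. [8] use bar rigidity to count the measurements needed when node voltages are observed. We know of no earlier connectivity threshold for identification from flows.

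### C. Rigidity

Rubber band drawings go back to Tutte. Linial, Lovász and Wigderson [9] related their affine dependencies to connectivity. Whiteley [10] characterized the graphs whose *generic* drawings are determined by their edge directions. That theorem does not apply here. The rubber band drawings of a 4-regular graph depend on about $2|V|$ parameters, while generic spatial drawings depend on $3|V|$.

Drawings that carry an equilibrium stress are studied by Connelly, Gortler and Theran [11]. Global rigidity [12]–[15] makes such drawings generic, which yields the result for 6-connected graphs. This route cannot reach 4-connectivity. In the plane it is blocked by the examples of Lovász and Yemini [16], and in space it needs about $3|V|$ edges. We work directly with the non-generic drawings.

## III. Problem formulation

Let $G=(V,E)$ be a connected simple graph. Each edge $e$ is a two-way road, that is, two opposite arcs with a common coefficient $\theta_e>0$.

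**Definition III.1 (Congestion game [1]).** Agent $i$ chooses a nonnegative arc flow $x_i$ of value $d_i>0$ from $s_i$ to $t_i$. It minimizes $\sum_a\theta_a x_{ia}X_a$, where $X_a=\sum_jx_{ja}$.

The game has the strictly convex potential $\frac12\sum_a\theta_a(X_a^2+\sum_ix_{ia}^2)$. Its equilibrium is therefore unique, and it is unchanged when $\theta$ is rescaled.

We observe contexts in which all agents share one pair $(s,t)$. The number of agents and their demands are arbitrary. Let $f(u,v)=(\phi_u-\phi_v)/\theta_{uv}$ be the unit electrical flow from $s$ to $t$ for the resistances $\theta$. The equilibrium is
$$x_{i,(u,v)}=d_i\max\{f(u,v),0\}.$$
Indeed, agent $i$ then has marginal cost $(d_i+\sum_jd_j)\max\{\phi_u-\phi_v,0\}$ on the arc $(u,v)$. This dominates a potential difference, with equality on used arcs, which is the optimality condition. Observing the equilibrium is thus equivalent to observing $f$, and aggregate traffic counts suffice.

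**Definition III.2 (Identification).** The pairs $(s^1,t^1),\dots,(s^K,t^K)$ *identify* $\theta$ if every positive vector with the same $K$ equilibria is a multiple of $\theta$.

We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Our positive results concern pairs that form a tree on a set $B$ of $K+1$ nodes, called *hubs*. One origin with $K$ destinations is an example.

## IV. Our method

### A. Cycle equations

Let $f^1,\dots,f^K$ be the observed flows. Call $\rho\in\mathbb R^E$ *consistent* if
$$\sum_{(u,v)\in C}\rho_{uv}f^k(u,v)=0\quad\text{for every oriented cycle }C\text{ and every }k.\tag{1}$$
Using a cycle basis, write this as $M\rho=0$, where $M$ has $K(|E|-|V|+1)$ rows.

By Kirchhoff's laws, a positive vector produces the observed flows exactly when it is consistent. Since $\theta$ is positive and consistent, the pairs identify $\theta$ if and only if $\ker M=\mathbb R\theta$. The entries of $M$ are rational functions of $\theta$ over $\mathbb Q$. Hence pairs that identify a generic $\theta$ identify every $\theta$ outside the zero set of a nonzero polynomial.

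### B. Drawings and redrawings

Place node $v$ at $p_v=(\phi^1_v,\dots,\phi^K_v)$. At every non-hub,
$$J_v:=\sum_{e=vw}(p_v-p_w)/\theta_e=0.\tag{2}$$
The hubs are affinely independent. Otherwise a nontrivial combination of the $\phi^k$ would be constant on $B$, hence everywhere, and the demand vectors of a tree would be dependent.

A map $p$ with these two properties is a *drawing*. It is unique up to an invertible affine map.

A *redrawing* is a map $q:V\to\mathbb R^K$ such that $q_u-q_v$ is a multiple of $p_u-p_v$ for every edge $uv$. It is *trivial* if $q_v=h(p_v)$ for a map $h(z)=\lambda z+t$ with $\lambda\in\mathbb R$. By (1), $\rho$ is consistent exactly when some redrawing satisfies
$$q_u-q_v=(\rho_{uv}/\theta_{uv})(p_u-p_v)\quad\text{for all }uv\in E.\tag{3}$$
So $\theta$ is identified if adjacent nodes have distinct positions and all redrawings are trivial.

### C. The algorithm

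Form the matrix $\hat M$ from the measured flows, and return a unit vector $\hat\theta$ minimizing $\|\hat M\hat\theta\|$. Put
$$\gamma=\min\{\|M\rho\|:\rho\perp\theta,\ \|\rho\|=1\},$$
which is positive exactly when $\theta$ is identified. Comparing $\hat\theta$ with $\theta/\|\theta\|$ gives
$$\gamma\sin\angle(\hat\theta,\theta)\le\|M\hat\theta\|\le2\|\hat M-M\|.$$
Identification therefore gives exact recovery from exact data, and an error linear in the noise otherwise.

## V. Identifiability analysis

In this section there are four hubs. For a node set $A$, let $\Gamma(A)$ be the set of its neighbors outside $A$. We will prove identification under the following condition.

**Assumption 1 (Connectivity).** The graph $G$ is 3-connected, and $|\Gamma(A)|\ge4$ for every set $A$ of at least two non-hubs.

**Proposition V.1.** *Assumption 1 holds for any four hubs in a 4-connected graph. It also holds in a 3-connected graph in which every separation by three nodes has a single node on one side, unless $B$ consists of a node of degree three and its neighbors.*

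*Proof.* Suppose that $A$ violates the condition. Some hub lies outside $A\cup\Gamma(A)$, so $\Gamma(A)$ is a cut of at most three nodes. In the first case this is impossible. In the second, the other side is a single node $v$, and $B=\{v\}\cup\Gamma(A)$. ∎

The second case includes cubic graphs such as the dodecahedron.

### A. Plates

The induction needs a larger class of objects. A *network* is a connected loopless multigraph with four hubs and generic positive resistances, together with its drawing in $\mathbb R^3$. Two parallel edges count as a cycle and as a 2-connected graph. We use the following terms.

- A node set $T$ *separates* a node set $S$ if every path from $S$ to $B$ meets $T$. In a network $N$, let $N_T$ be the subgraph induced by all nodes that $T$ separates, including $T$ itself.
- A network is *lean* if no node separates another node.
- The *attachments* of a subgraph are those of its nodes that are hubs or are incident with an edge outside it. They separate the subgraph. The attachments of $N_T$ lie in $T$.
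- A *plate* is a 2-connected subgraph with at most three attachments.
- The *rank* of $S$ is the largest number of affinely independent points in $p(S)$.

**Lemma V.2 (Linial, Lovász and Wigderson [9]).** *For generic resistances and any number of hubs, the rank of $S$ is the least size of a set that separates $S$.*

*Proof.* If $T$ separates $S$, the maximum principle puts $p(S)$ in the convex hull of $p(T)$. Conversely, if the least size is $j$, Menger's theorem gives $j$ disjoint paths from $S$ to $B$. As the resistances on these paths tend to zero, their starting points tend to distinct hubs. Affine independence thus holds for some resistances, and so for generic ones. ∎

In particular, a network is lean exactly when $p$ is injective.

**Lemma V.3.** *Let $N$ be lean.*

*(a) For $j\le3$, a cycle has rank at most $j$ if and only if it lies in a plate with at most $j$ attachments.*

*(b) If a node has degree at least three and lies in no plate, its edges are not all drawn on one line.*

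*Proof.* (a) Sufficiency follows from Lemma V.2. For necessity, let $T$ separate the cycle, with $|T|\le j$. Let $X$ be the block of $N_T$ containing the cycle. After the edges of $X$ are deleted from $N_T$, the nodes of $X$ lie in distinct components.

The component of an attachment $v$ of $X$ must meet $T$. Otherwise it contains no attachment of $N_T$. It then contains a node other than $v$, and $v$ separates that node, contrary to leanness. Hence $X$ has at most $j$ attachments.

(b) If the edges at $v$ lie on one line, a set $T$ of two nodes separates $v$ and its neighbors. By (a), $v$ lies on no cycle of $N_T$. So $N_T-v$ has at least three components adjacent to $v$. One of them misses $T$ and is separated by $v$, a contradiction. ∎

**Lemma V.4 (Star replacement).** *Let $N$ be lean, and suppose that every plate has three attachments. Let $X$ be a plate with attachments $s_1,s_2,s_3$. Form $N'$ by deleting the edges and the other nodes of $X$, and joining a new node $o$ to $s_1,s_2,s_3$.*

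*(a) The new resistances can be chosen so that $N'$ is a lean network, the old nodes keep their positions, and $p_o$ is interior to the triangle $p_{s_1}p_{s_2}p_{s_3}$.*

*(b) Every redrawing of $N$ agrees on the old nodes with a redrawing of $N'$.*

*(c) If $X$ is maximal under inclusion, every plate of $N'$ avoids $o$ and is a plate of $N$ with the same attachments.*

*Proof.* By Lemma V.3(a), the triangle is nondegenerate.

(a) Eliminating the other nodes of $X$ from (2) leaves a triangle with conductances $c_{12},c_{13},c_{23}$. They are positive because each $X-s_i$ is connected.

A cycle through $s_1$ and $s_2$, together with a two-path fan from $s_3$ if needed, gives three disjoint connected sets in $X$. Each contains one $s_i$, and they are pairwise joined by edges. Give one joining edge per pair a prescribed conductance. Let the conductances inside the sets tend to infinity, and let all remaining ones tend to zero. Then the $c_{ij}$ tend to the prescribed values. Hence they are algebraically independent rational functions of the resistances of $X$.

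The star–triangle transformation is birational and preserves positivity. It gives an equivalent star, and the resistances of $N'$ are generic. Equation (2) at $o$ puts $p_o$ inside the triangle.

If a node $t$ of $N'$ separated another, all of $N'_{\{t\}}$ would be drawn at one point. It would consist of $o$ and one old node, and one of these would be a non-hub whose only neighbor is the other. This is impossible, because $o$ has three neighbors and each non-hub $s_i$ retains an old edge.

(b) Let $I_i$ be the part of the sum $J_{s_i}$ that comes from edges of $X$. By electrical equivalence, $I_i=(p_{s_i}-p_o)/\theta_{os_i}$. These three vectors sum to zero and are pairwise independent. Summation by parts gives
$$\sum_iq_{s_i}I_i^{\mathsf T}=\sum_{uv\in E(X)}(q_u-q_v)(p_u-p_v)^{\mathsf T}/\theta_{uv}.$$
The right side is symmetric, with range in the plane spanned by the $I_i$. The matrices $I_iI_i^{\mathsf T}$ form a basis of such matrices. So $\sum_i(q_{s_i}-a_iI_i)I_i^{\mathsf T}=0$ for some scalars $a_i$.

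The only linear relation among the $I_i$ is their zero sum. Thus $q_{s_i}-a_iI_i$ does not depend on $i$, and we take it as $q_o$.

(c) Suppose that a plate $Y$ of $N'$ contains $o$. Then $Y$ uses at least two edges of the star. The graph $Z=(Y-o)\cup X$ is 2-connected: after one node is deleted, the rest of $X$ is connected and every remaining node still reaches it.

Each attachment of $Z$ is an attachment of $Y$, except possibly one $s_i\notin Y$. In that case $o$ is an attachment of $Y$. So $Z$ is a plate strictly containing $X$, a contradiction. A plate avoiding $o$ has the same attachments in both networks. ∎

Replacing maximal plates one after another, we reach a lean network $N^*$ with no plates. The replaced plates are edge-disjoint plates of $N$. Each replacement lowers the cycle rank $|E|-|V|+1$.

### B. Pinning the hubs

A redrawing is *pinned* if it vanishes at the hubs. The next lemma reduces arbitrary redrawings to pinned ones, through a dimension count that is exact for four hubs.

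Given a 2-connected network $F$, attach a pendant edge with a new generic resistance to each hub. Declare the four new leaves to be the hubs. The resulting network $F^+$ is lean and has the same plates as $F$.

**Lemma V.5.** *The drawing of $F$ extends to a drawing of $F^+$. Every redrawing of $F$ is the sum of a trivial redrawing and the restriction of a pinned redrawing of $F^+$.*

*Proof.* Let $b_0,\dots,b_3$ be the hubs of $F$. The vectors $J_b$, computed in $F$, sum to zero. They span $\mathbb R^3$ because
$$\sum_bp_bJ_b^{\mathsf T}=\sum_{uv}(p_u-p_v)(p_u-p_v)^{\mathsf T}/\theta_{uv}$$
is positive definite. Hence any three of them are independent.

If the pendant edge at $b$ has resistance $r_b$, place its leaf at $p_b+r_bJ_b$. Then (2) holds at $b$ in $F^+$. The leaves are affinely independent, since their convex hull contains $p(F)$. A redrawing of $F$ extends to a pinned redrawing of $F^+$ exactly when $q_b\in\mathbb RJ_b$ for every $b$.

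The 8-dimensional space $Q=\bigoplus_b\mathbb R^3/\mathbb RJ_b$ carries the nondegenerate alternating form
$$\omega(q,q')=\sum_b\det(J_b,q_b,q'_b).$$
For two redrawings, (2) lets us extend the sum to all nodes. Grouping by edges gives
$$\omega(q,q')=\sum_{uv}\frac{\det(p_u-p_v,q_u,q'_u)-\det(p_u-p_v,q_v,q'_v)}{\theta_{uv}}=0,$$
because $q_u-q_v$ and $q'_u-q'_v$ are multiples of $p_u-p_v$. The image of the redrawings in $Q$ is therefore isotropic, and has dimension at most four. It remains to show that the 4-dimensional space of trivial redrawings injects into $Q$.

Suppose that $\lambda p_b+t\in\mathbb RJ_b$ for all $b$. Choose a linear functional $\xi$ with values $1,-1,0,0$ on $J_{b_0},\dots,J_{b_3}$. Then $\xi(p)$ is a drawing of $F$ for the two hubs $b_0,b_1$. By Lemma V.2 and 2-connectivity, $\xi(p_{b_2})\ne\xi(p_{b_3})$. But $\lambda\xi(p_b)+\xi(t)=0$ at both $b_2$ and $b_3$, so $\lambda=0$. Then $t$ is a multiple of every $J_b$, so $t=0$. ∎

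### C. The rigidity statement

A redrawing *slides* along the edge $uv$ if $q_u$, and hence $q_v$, is a multiple of $p_u-p_v$.

**Proposition V.6.** *In a lean network, every pinned redrawing slides along every edge that lies in no plate. Consequently, it vanishes at every node of degree at least three that lies in no plate.*

*Proof.* The second statement follows from the first by Lemma V.3(b). We prove the first by induction on the cycle rank, and then on the number of nodes. By Lemma V.3(a), an edge lies in a plate exactly when it lies on a coplanar cycle.

*Step 1: reductions.* A non-hub of degree two lies between its two neighbors. Merge its edges, add their resistances, and apply induction. Sliding along the merged edge implies sliding along both parts.

If some plate has two attachments, it is drawn on the segment between them. Replace it by one edge with its effective resistance. If plates exist but all have three attachments, replace one by a star. In both cases we obtain a lean network of smaller cycle rank, and the pinned redrawing carries over.

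Suppose that an old edge lies on a coplanar cycle through the replacement. A plane containing that cycle contains the whole replaced plate. The edge therefore already lay on a coplanar cycle. So the induction hypothesis gives the claim in these cases.

We may now assume that $N$ has no plates and that all non-hubs have degree at least three. We must show that every pinned redrawing is zero.

Let $A$ be a nonempty set of non-hubs with $|\Gamma(A)|\le3$. Then $A\cup\Gamma(A)$ is coplanar, so it induces a forest. This forest has at least $|A|+2$ leaves, all in $\Gamma(A)$. Hence every nonempty set $A$ of non-hubs satisfies
$$|\Gamma(A)|\ge\min\{4,|A|+2\}.\tag{4}$$
By Lemma V.2, *no three nodes of $N$ are collinear and no five are coplanar*. Also, every cycle has length at least four.

Suppose that $N$ is a tree and $q\neq0$. Some node $v$ in the support of $q$ has at most one neighbor in that support. It has two neighbors at which $q$ vanishes, and these are not collinear with $v$. This forces $q_v=0$, a contradiction. So assume that $N$ has a cycle.

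*Step 2: bodies.* A *body* is a 2-connected subgraph $F$ with exactly four attachments and smaller cycle rank than $N$. We claim that every redrawing of $N$ is trivial on every body.

The attachments of $F$ are affinely independent, since no cycle is coplanar. With these nodes as hubs, $F$ is a network whose drawing is the restriction of $p$. Apply Lemma V.5, and then the induction hypothesis to $F^+$. After a trivial redrawing is subtracted, the redrawing slides along every edge of $F$. Each node of $F$ has two non-collinear edges in $F$, so the difference vanishes.

*Step 3: deleting an edge.* Choose an edge $e=xy$ in a body if one exists, and on any cycle otherwise. The network $H=N-e$ has three properties.

- (H1) It is lean. This follows from (4), since deleting $e$ removes at most one neighbor from any set.
- (H2) A node set containing $x$ and $y$ has the same rank in $H$ as in $N$. Any path from the set to $B$ has a final segment that starts in the set and avoids $e$, so the separating sets are the same.
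- (H3) Each plate $X$ of $H$ has three attachments, contains exactly one of $x,y$, does not have that node as an attachment, and is a body of $N$. Indeed, if $X$ contained both ends, $X+e$ would be a plate of $N$. So restoring $e$ gives $X$ at most one new attachment, and it must then have at least four.

Suppose that $N$ has a nonzero pinned redrawing. Fix the hubs at rational points. The existence of such a redrawing is a rank condition on the equations
$$(q_u-q_v)\times(p_u-p_v)=0,$$
so it holds for all generic resistances. Let $\theta_e\to\infty$ through generic values, and take a limit point of pinned redrawings of norm one. The drawings converge to the drawing of $H$, which we now call $p$. It is injective by (H1).

We obtain a pinned redrawing $q\ne0$ of $H$ such that
$$q_x-q_y\in\mathbb R(p_x-p_y).\tag{5}$$
Moreover, $q$ is trivial on each body of $N$. Step 2 applies along the sequence, and the coefficients $\lambda,t$ converge because $p$ is injective.

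*Step 4: $N$ has no body.* By (H3), $H$ has no plates. By induction, $q$ slides along all edges of $H$ and vanishes outside $\{x,y\}$. If $q_x\ne0$, then $x$ is a non-hub of degree two in $H$, and $q_x$ points along the line through $x$ and its two neighbors. The same holds for $y$.

If exactly one value is nonzero, say $q_x$, then (5) puts $y$ on that line. By (H2), $N$ has three collinear nodes, a contradiction.

If both are nonzero, (5) makes the two lines coplanar. They contain six distinct nodes, because $N$ has no cycle of length two or three. By (H2), these nodes are coplanar in $N$, again a contradiction.

*Step 5: $e$ lies in a body $F$.* Write $q=h(p)$ on $F$, with $h(z)=\lambda z+t$. By (H3), each plate of $H$ is a body containing all edges of $H$ at $x$ or at $y$. It thus shares an edge with $F$, and $q=h(p)$ on it as well.

Form $H^*$, and put $q_o=h(p_o)$ at each new center. This gives a pinned redrawing of $H^*$. Call a node of $H^*$ an *anchor* if it is a hub or has degree at least three. By induction, $q$ vanishes at the anchors. The anchors include the new centers. They also include every node other than $x,y$ that lies in no replaced plate.

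In particular, the original $q$ vanishes outside $F$ and the replaced plates, so $h\ne0$. Thus $h$ has at most one zero. Since $H^*$ is lean, there is at most one anchor among the nodes of $F$, the nodes of the replaced plates, and the new centers.

If no plate was replaced, $F$ has two nodes other than $x,y$, and both are anchors. If two or more plates were replaced, their centers are anchors. So exactly one plate $X$ was replaced, say with $x\in X$ and $y\notin X$, and its center is the only such anchor.

Let $ys\ne e$ be another edge of $F$ at $y$. The node $s$ is not an anchor. It is therefore an attachment of $X$ and a non-hub of degree two in $H^*$. Hence $ys$ is its only edge outside $X$.

Now $X+xy+ys$ is 2-connected. Its attachments in $N$ are among $y$ and the two other attachments that $X$ has in $H$. It is a plate of $N$, which is the final contradiction. ∎

### D. The main theorem

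**Theorem V.7.** *Let $G$ be 2-connected, let $\theta$ be generic, and let three pairs form a tree on four hubs.*

*(a) For every consistent $\rho$ there is a scalar $\lambda$ such that $\rho_e=\lambda\theta_e$ whenever both ends of $e$ have degree at least three and lie in no plate.*

*(b) Under Assumption 1, the three pairs identify $\theta$. In particular, this holds for any four hubs in any 4-connected graph.*

*Proof.* Take the redrawing associated with $\rho$ by (3). Subtract the trivial part $\lambda p+t$ given by Lemma V.5. This leaves a pinned redrawing $q$ of $G^+$ associated with $\rho-\lambda\theta$. Since $p$ is injective, Proposition V.6 gives (a).

For (b) we show that $q=0$. By Assumption 1, each plate has three attachments and at most one other node. It is either a triangle, or a node of degree three with its edges and two or three edges among its neighbors. All triangles are nondegenerate by Lemma V.3(a).

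A redrawing is trivial on a nondegenerate triangle, and trivial redrawings that agree on an edge are equal. Hence $q$ is trivial on each plate.

Form $G^*=(G^+)^*$, and extend $q$ to each center using the trivial redrawing of its plate. By Proposition V.6, $q$ vanishes at every node of degree at least three in $G^*$. It therefore vanishes outside the replaced plates. On a replaced plate $X$ with center $o_X$, it has the form
$$q_v=\lambda_X(p_v-p_{o_X}).$$
Call $X$ *moving* if $\lambda_X\ne0$, and suppose that a moving plate exists.

Each attachment $s$ of a moving plate $X$ has $q_s\ne0$, so it has degree two in $G^*$. If its second edge is an edge of $G^+$, call $s$ *loose*. That edge is then the only edge of $G^+$ at $s$ outside $X$. Otherwise the second edge leads to the center of another plate $Y$, which is also moving. Equation (2) at $s$ then gives
$$\lambda_X\theta_{o_Xs}=-\lambda_Y\theta_{o_Ys}.\tag{6}$$

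Consider the multigraph whose nodes are the moving plates and whose edges are their shared attachments. Multiplying (6) around a cycle would equate, up to sign, the products of two disjoint nonempty sets of resistances of $G^*$. These resistances are generic, so the multigraph is a forest. Some moving plate $X$ thus has two loose attachments $s_1,s_2$.

Let $A$ consist of all nodes of $X$ except its third attachment. Let $j$ be the number of hubs of $G$ among $s_1,s_2$. The outside edge at such a hub is its pendant edge, so $|\Gamma(A)|\le3-j$ in $G$.

If $j=0$, this contradicts Assumption 1. If $j\ge1$, then $A\cup\Gamma(A)$ contains at most three hubs and is not all of $V$. So $\Gamma(A)$ is a cut of at most two nodes, contrary to 3-connectivity. Hence $q=0$ and $\rho=\lambda\theta$. ∎

Consider now the learning problem of [1] under the hypotheses of (b). Once exact training data contain these three contexts, every positive cost vector with zero training loss predicts every equilibrium exactly.

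The conclusion also covers edge costs $Lw$, where $L$ is a known feature matrix of full column rank. For fixed $w\ne0$ and almost every $L$ with $Lw>0$, the vector $Lw$ is generic, so $w$ is determined up to scale.

## VI. Sharpness

### A. Two equilibria

A *stress matrix* of a placement of a graph in the plane is a symmetric matrix that vanishes at distinct non-adjacent pairs and annihilates the all-ones vector and both coordinate vectors. We use three known facts about generic rigidity in the plane, for graphs with at least four nodes.

- (R1) If a graph is globally rigid, each generic placement has a stress matrix of rank $|V|-3$ [13].
- (R2) If some infinitesimally rigid placement has such a stress matrix, the graph is globally rigid [12], [14].
- (R3) Every 6-connected graph is globally rigid, and hence rigid [15].

Let $G+K_B$ be $G$ with all missing edges between hubs added.

**Proposition VI.1.** *Let $|V|\ge4$. Two pairs forming a tree on three hubs identify generic $\theta$ if and only if $G$ is rigid and $G+K_B$ is globally rigid in the plane.*

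*Proof.* Identification forces $p_u\ne p_v$ on every edge, since an edge without flow has an arbitrary cost. Given this, rotation by $90^\circ$ turns redrawings into infinitesimal motions and preserves triviality [10]. So $\theta$ is identified exactly when $(G,p)$ is infinitesimally rigid and has no edge of length zero.

Suppose that this holds. Then $G$ is rigid. Take the weighted Laplacian, and subtract its Schur complement onto $B$ from its $B\times B$ block. The result is a stress matrix of $(G+K_B,p)$ of rank $|V|-3$, so (R2) applies.

Conversely, take a generic placement $p$ and a stress matrix $\Omega$ of $G+K_B$ given by (R1). Restriction to $B$ maps $\ker\Omega$ bijectively onto $\mathbb R^B$.

The principal submatrix of $\Omega$ on $V\setminus B$ is nonsingular. To see this, extend a null vector $z$ by zero on $B$. Then $\Omega z$ is supported on $B$ and orthogonal to $\ker\Omega$, so it is zero. Thus $z\in\ker\Omega$ vanishes on $B$, and $z=0$.

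Therefore $p$ is the unique solution of (2), given $p|_B$, for the signed conductances $-\Omega_{uv}$, $uv\in E$. The solution depends rationally on the conductances. Infinitesimal rigidity and nonzero edge lengths are Zariski-open, affinely invariant conditions that hold at $p$. They thus hold for generic positive conductances. ∎

### B. The thresholds

Let $K(\kappa)$ be the least $K$ such that every $\kappa$-connected graph has $K$ pairs that identify generic costs. The pairs need not form a tree.

**Theorem VI.2.** *We have $K(\kappa)=\infty$ for $\kappa\le3$, $K(4)=K(5)=3$, and $K(\kappa)=2$ for $\kappa\ge6$. There are arbitrarily large 3-connected planar graphs that require at least $|V|/6$ pairs.*

*Proof.* The upper bounds follow from Theorem V.7, Proposition VI.1 and (R3). The lower bounds below hold for every positive $\theta$.

With one pair, $M$ has $|E|-|V|+1$ rows, so $\dim\ker M\ge|V|-1$. Thus one pair never suffices when $|V|\ge3$.

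For two pairs we use the construction of Lovász and Yemini [16]. Replace each node of $K_{5,5}$ by a copy of $K_5$, and attach its five edges to distinct nodes of that copy. Deleting four nodes leaves each copy nonempty and destroys at most four connecting edges. Since $K_{5,5}$ is 5-edge-connected, the new graph is 5-connected.

Require $\rho$ to be proportional to $\theta$ on each copy. This leaves $10+25=35$ unknowns and satisfies (1) for the cycles inside the copies. Only $25-10+1=16$ independent cycles remain, giving $32$ equations. Hence $\dim\ker M\ge3$.

Finally, replace each node of a 3-connected cubic planar graph by a triangle. The result is 3-connected and planar, with $|V|/3$ disjoint triangles. If $K<|V|/6$, one triangle contains no origin or destination.

Let $o$ be the center of the star equivalent to this triangle. Put $q_v=p_v-p_o$ on the triangle and $q_v=0$ elsewhere. At each corner $v$, equation (2) makes $p_v-p_o$ a multiple of the vector along the outside edge. So $q$ is a redrawing. By (3), there is a consistent vector equal to $\theta$ on the triangle and to zero on the edges disjoint from it. This vector is not a multiple of $\theta$. ∎

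## VII. Conclusions

Three single-pair equilibria determine a generic linear congestion game on any 4-connected network of two-way roads, and neither number can be lowered. On 2-connected networks, any remaining ambiguity is confined to edges that touch plates or nodes of degree two.

We give no quantitative lower bound on the constant $\gamma$ that controls the effect of noise. Our lower bounds concern single-pair contexts only. We also leave open whether three pairs with disjoint endpoints always suffice on 4-connected networks, and what happens when the two directions of a road have different costs.
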